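# Group-Level Influence Propagation on Equal-Sized Groups: A Nearly Tight Cube-Root Distortion Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-level influence maximization replaces a network of individuals by a weighted graph on $m$ groups, and predicts the spread of seed groups by a noisy-OR recursion on that graph. We ask how close this prediction can be to the true independent cascade spread when the weights are chosen as well as possible. We consider equal-sized groups that are seeded in full, and take the least solution of the recursion when the graph has cycles. The distortion of a graph is its worst overestimation factor times its worst underestimation factor. We construct an explicit network on which every choice of weights has distortion $\Omega(m^{1/3})$. We also prove that every network has a graph of distortion $O(m^{1/3}\log^3 m)$, provided that cycles and unnormalized weights are allowed. The upper bound is an existence result. The lower bound follows from a general limit on amplification: if no single group has predicted spread above $\chi$, then some $s$ groups together have predicted spread $O(\sqrt{sm}+\chi)$, in units of the group size.

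## 1 Introduction

Influence maximization asks for seeds that trigger a large cascade in a social network [9]. Many campaigns can only address whole groups, such as districts or communities. For such campaigns, Yan et al. [14] build a graph with one node per group, compute the infection ratio of each group from those of its in-neighbors, and select seed groups under a budget with their GLIMB algorithm.

Their analysis of GLIMB concerns the spread that this graph predicts. The process of interest, however, is an independent cascade (IC) among individuals. One might hope to close the gap between the two with more data, denser graphs or a better rule for learning the weights. In this paper, we determine how far such improvements can go.

We give the designer full knowledge of the individual-level network and allow arbitrary edge weights in $[0,1]$. The $m$ groups have equal sizes, and seeding a group infects all its members. Acyclic graphs can be off by a factor of $m$ for a simple reason (Sect. 3.2), so we allow cycles and take the least solution of the recursion. We measure a graph by its *distortion*, the product of its worst overestimation and underestimation factors over all seed sets. Our results are as follows.

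1. There is an explicit undirected network of polynomial size on which every group-level graph has distortion $\Omega(m^{1/3})$ (Theorem 2). This covers the normalized weights of [14]. The same bound holds for the final-size equations of multitype epidemics (Corollary 1).
2. Every directed IC network has a group-level graph of distortion $O(m^{1/3}\log^3 m)$ (Theorem 4). This graph may have cycles and unnormalized weights, and we do not claim that it can be found efficiently.

The optimal exponent is therefore $1/3$. The hard network has a very simple spread function, which is $\Theta(\min\{m^{2/3}|S|,m\})$ for a seed set $S$. The obstacle is that the recursion cannot amplify all seed sets strongly without saturating early (Theorem 1). For the upper bound, we approximate any spread function by a partition part and a square-root part, and realize both on the groups themselves.

Section 2 discusses related work, and Sect. 3 defines the model. We prove the lower bound in Sect. 4 and the upper bound in Sect. 5, and conclude in Sect. 6.

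## 2 Related Work

The related work falls into three categories: (1) group-level models, (2) approximation of set functions, and (3) critical percolation.

*Group-level models* include those of Eftekhar et al. [7], Mehmood et al. [10] and Yan et al. [14]. Aggarwal et al. [1] used the fixed-point form of the recursion for individuals, and its exponential analogue describes the final size of a multitype epidemic [5]. Coarsening methods choose the groups themselves. They aim to preserve a leading eigenvalue [12], or give guarantees that depend on how reliably each group is connected [11]. We know of no earlier nontrivial worst-case bound for the best graph on a prescribed partition.

*Approximation of set functions* asks for a simple function that is close to a given one on all sets. Goemans et al. [8] approximate any monotone submodular function on $m$ elements within $O(\sqrt m\log m)$ by the square root of an additive function. We borrow this functional form in Sect. 5. Balcan and Harvey [4] give an $\tilde\Omega(m^{1/3})$ lower bound using a very large family of matroid rank functions. Their argument does not apply to IC spread, which is a coverage function. Coverage functions have accurate sketches of polynomial size [3], and Chierichetti et al. [6] give nearly tight bounds on that size. Our lower bound uses a single function and comes from the propagation rule.

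*Critical percolation* supplies the intuition. In a critical mean-field system, a seed density $\delta$ produces an infected density of order $\sqrt\delta$. Aizenman and Barsky [2] proved a general lower bound of this order for translation-invariant percolation, using pivotal edges. Theorem 1 is an upper bound, for a well-chosen seed set and for the recursion on an arbitrary graph. Its proof uses a walk along pivotal edges, which is a Doob transform of the linearized recursion.

## 3 Group-Level Propagation and Its Distortion

Table 1 lists the main notation. We identify the group $M_j$ with its index $j$, and measure all spreads in units of the common group size $N$.

**Table 1.** Notation

| Symbol | Description |
|---|---|
| $\mathbf M=\{1,\dots,m\}$ | The set of groups |
| $f(S)$ | The true spread of $S\subseteq\mathbf M$ |
| $p_{kj}$ | The weight of the edge from group $k$ to group $j$ |
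| $\theta^S_j$ | The predicted infection ratio of group $j$ |
| $\sigma(S)$ | The predicted spread of $S$ |
| $\chi$ | $\max_j\sigma(\{j\})$ |

### 3.1 True and Predicted Spread

**True Spread.** In an IC network, each directed edge between individuals is live independently with its own probability. An individual is infected if a seed reaches it along live edges [9]. Let $f(S)$ be the expected number of infected individuals, divided by $N$, when all members of the groups in $S$ are seeds.

Give each pair (individual $v$, live-edge graph $H$) the mass $\Pr[H]/N$, and call this measure $\mu$. Let $A_i$ be the set of pairs in which some member of $M_i$ reaches $v$ in $H$. Then

$$f(S)=\mu\Big(\bigcup_{i\in S}A_i\Big),\qquad |S|\le f(S)\le m. \tag{1}$$

In particular, $f$ is monotone and subadditive.

**Predicted Spread.** A *group-level graph* is a matrix of weights $p_{kj}\in[0,1]$ with $p_{jj}=0$. Put

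$$\varphi_j(y)=1-\prod_k(1-p_{kj}y_k).$$

Let $\theta^S$ be the least solution in $[0,1]^m$ of

$$\theta_j=1\quad(j\in S),\qquad \theta_j=\varphi_j(\theta)\quad(j\notin S), \tag{2}$$

and let $\sigma(S)=\sum_j\theta^S_j$. The least solution is the increasing limit of iterating (2) from zero. On an acyclic graph, this is the model of [14, Eqs. (2) and (3)] with seed infection ratios equal to one, except that we do not require incoming weights to sum to one.

**Distortion.** The distortion of the graph is

$$\max_{S\ne\emptyset}\frac{f(S)}{\sigma(S)}\cdot\max_{S\ne\emptyset}\frac{\sigma(S)}{f(S)}.$$

It does not change if all predictions are multiplied by a common constant. Both factors are at least one, since $f(\mathbf M)=\sigma(\mathbf M)=m$.

### 3.2 Basic Properties

Call $y\in[0,1]^m$ a *barrier* for $S$ if $y_j=1$ for $j\in S$ and $y_j\ge\varphi_j(y)$ for $j\notin S$. Minima of vectors are taken coordinatewise.

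**Lemma 1.** *(i) Every barrier $y$ for $S$ satisfies $\theta^S\le y$. (ii) The function $\sigma$ is monotone and subadditive. (iii) If $\theta^S_j\ge1/4$ for all $j\in T$, then $\sigma(T)\le4\sigma(S)$.*

*Proof.* By induction, every iterate of (2) from zero is at most $y$. This gives (i).

Let $U_k$ be independent and uniform on $[0,1]$. For a nonnegative vector $a$, put $\psi(a)=\Pr[\exists k:U_k<a_k]$, so that $\varphi_j(y)=\psi((p_{kj}y_k)_k)$. Splitting each interval $[0,a_k+a'_k)$ at $a_k$ gives

$$\psi(a+a')\le\psi(a)+\psi(a'). \tag{3}$$

Hence $\min\{1,\theta^S+\theta^T\}$ is a barrier for $S\cup T$. Also, $\theta^T$ is a barrier for every subset of $T$. These facts give (ii). Under the hypothesis of (iii), inequality (3) shows that $\min\{1,4\theta^S\}$ is a barrier for $T$. ∎

For acyclic graphs, the worst-case optimal distortion is exactly $m$. The graph without edges achieves at most $m$ by (1). Conversely, suppose that every individual surely infects all others. Then $f(S)=m$ for all nonempty $S$, whereas an acyclic graph has a group $j$ without outgoing edges, for which $\sigma(\{j\})=1$.

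## 4 The Lower Bound

In this section, we first prove (1) a limit on amplification in any group-level graph, and then give (2) a network that exceeds this limit.

### 4.1 A Limit on Amplification

**Theorem 1.** *For every group-level graph and every integer $1\le s\le m$, there is a set $T$ of at least $s$ groups with*

$$\sigma(T)\le61\big(8\sqrt{sm}+\chi\big).$$

*Proof.* If $m\le8\sqrt{sm}$, take $T=\mathbf M$. Otherwise, add seed groups one at a time until the predicted spread exceeds $8\sqrt{sm}$. By subadditivity, the resulting set $S$ satisfies

$$8\sqrt{sm}<\sigma(S)\le8\sqrt{sm}+\chi.$$

Write $\theta=\theta^S$. We look for groups whose seeding adds little to this state.

**Step 1: a large level set.** For $\tau\in\{1,1/2,1/4,\dots\}$, let $L_\tau=\{j:\tau\le\theta_j<2\tau\}$. Suppose that $|L_\tau|<2s/\tau^2$ for every $\tau$. Then, with $x=4\sqrt{s/m}$,

$$\sigma(S)\le mx+\sum_{\tau>x/2}\frac{4s}{\tau}\le mx+\frac{16s}{x}=8\sqrt{sm},$$

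a contradiction. We can therefore fix $\tau$ and $L=L_\tau$ with

$$\tau^2|L|\ge2s. \tag{4}$$

**Step 2: a backward walk.** For $j\notin S$ with $\theta_j>0$, consider independent trials with success probabilities $a_{jk}=p_{kj}\theta_k$. At least one succeeds with probability $\theta_j$. Let $b_{jk}$ be the probability that some trial other than $k$ succeeds.

The walk starts at group $j$ with probability $\theta_j/\sigma(S)$, and stops when it is at a group of $S$. From $j\notin S$, it moves to $k$ with probability

$$Q_{jk}=a_{jk}(1-b_{jk})/\theta_j.$$

It stops with the remaining probability $\kappa_j=\Pr[\text{at least two trials succeed}]/\theta_j$. The walk visits only groups with positive $\theta_j$. We claim that every $T\subseteq L$ satisfies

$$\sigma(T)\le\sigma(S)\Big(1+\frac{\Pr[\text{the walk visits }T]}{\tau}\Big). \tag{5}$$

Let $h_j$ be the probability of visiting $T$ from $j$, including at time zero, with $h_j=0$ if $\theta_j=0$. Put $v_j=\theta_jh_j/\tau$ and $y=\min\{1,\theta+v\}$. Then $y=1$ on $S\cup T$. If $\theta_j=0$, every in-neighbor $k$ of $j$ has $\theta_k=y_k=0$, so $\varphi_j(y)=0$.

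Now consider any other group $j$. Raising $\theta$ to $y$ raises the success probability of trial $k$ by at most $p_{kj}v_k$. This changes the outcome only if all the other original trials fail. Thus

$$\varphi_j(y)\le\theta_j+\sum_kp_{kj}v_k(1-b_{jk})=\theta_j+\frac{\theta_j}{\tau}\sum_kQ_{jk}h_k=\theta_j+v_j.$$

So $y$ is a barrier for $T$, and summing its coordinates gives (5).

**Step 3: the walk has few runs.** Charge a toll $b_{jk}$ for each move from $j$ to $k$. The probability that exactly one trial other than $k$ succeeds is at least $(1-b_{jk})\sum_{l\ne k}a_{jl}\ge(1-b_{jk})b_{jk}$. Hence

$$\sum_kQ_{jk}b_{jk}\le\frac{2\Pr[\text{exactly two trials succeed}]}{\theta_j}\le2\kappa_j.$$

The walk stops at most once, so its expected total toll is at most 2.

Let the *main parent* $d(j)$ be a fixed index $k$ maximizing $a_{jk}$, and call any move to another group a *jump*. Since $\theta_j\le a_{jk}+b_{jk}$, every move has toll at least $\theta_j-\theta_k$. For a jump we have $b_{jk}\ge a_{j,d(j)}\ge a_{jk}$, so its toll is at least $\theta_j/2$.

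A *run* begins whenever the walk is in $L$ and no run is in progress. It ends when the walk jumps or stops. The destination of a jump does not belong to the run that the jump ends. Every visit to $L$ belongs to a run.

A run that begins at $j$ and ends with a jump from $j'$ pays, including that jump, at least

$$\max\{\theta_j-\theta_{j'},0\}+\theta_{j'}/2\ge\theta_j/2\ge\tau/2.$$

At most one run does not end with a jump. The expected number of runs is therefore at most $1+4/\tau\le5/\tau$.

**Step 4: a run meets few cells.** Take the arcs $j\to d(j)$ with $Q_{j,d(j)}>0$, and delete one arc from each cycle. This gives a rooted forest on the groups with positive $\theta_j$. Let $\rho(j)>0$ be the product of the transition probabilities on the path from $j$ to its root. Define the *band* of $j$ as $\lfloor\log_2(1/\rho(j))\rfloor$. Bands do not increase toward the root.

For $j\in L$, let $\operatorname{top}(j)$ be the highest ancestor of $j$, possibly $j$ itself, that lies in $L$ and has the same band as $j$. Partition $L$ into *cells* according to the value of $\operatorname{top}$. A path toward the root meets at most one cell in each band.

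From $j$, the walk follows the forest path to an ancestor $k$ with probability $\rho(j)/\rho(k)$. If the band of $k$ is smaller by $i\ge1$, this probability is below $2^{1-i}$. An uninterrupted climb in the forest thus meets at most $1+\sum_{i\ge1}2^{1-i}=3$ cells in expectation.

A run consists of one climb, possibly followed by a deleted arc and a second climb along the same cycle. After that, it can only repeat groups. Conditionally on the past, each run therefore meets at most 6 cells in expectation. By Step 3,

$$\mathbb E[\text{number of cells visited}]\le30/\tau. \tag{6}$$

**Step 5: choosing $T$.** Suppose first that some cell $T$ has at least $s$ groups, and let $k$ be its top. For $j\in T$, the product of the transition probabilities on the path from $j$ to $k$ exceeds $1/2$. Each factor satisfies $Q_{i,d(i)}\le p_{d(i),i}\,\theta_{d(i)}/\theta_i$. By telescoping, the product of the edge weights from $k$ to $j$ exceeds $\theta_j/(2\theta_k)>1/4$. This product is a lower bound on $\theta^{\{k\}}_j$. Lemma 1(iii) gives $\sigma(T)\le4\chi$.

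Otherwise, all cells have fewer than $s$ groups. Merge cells into disjoint packs with sizes in $[s,2s)$, leaving fewer than $s$ groups over. Since $|L|\ge2s$, there are at least $|L|/(4s)$ packs. By (6) and (4), some pack $T$ is visited with probability at most $120s/(\tau|L|)\le60\tau$. Then (5) gives $\sigma(T)\le61\sigma(S)$. ∎

### 4.2 A Hard Network

**Theorem 2.** *For every $m\ge3$, there is an undirected network with edge probabilities one, divided into $m$ equal groups of size $O(m^3)$, on which every group-level graph has distortion at least $m^{1/3}/2000$.*

*Proof.* Let $q$ be the power of two with $m^{1/3}\le q<2m^{1/3}$. Identify the groups with distinct elements of a field $\mathbb F$ of characteristic two, where $m\le|\mathbb F|<2m$. For a polynomial $\pi$ of degree at most two over $\mathbb F$, let $\bar\pi(j)$ be the first $\log_2q$ bits of $\pi(j)$. For a uniformly random $\pi$, these values are uniform and three-wise independent [13].

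Group $j$ has one individual $(j,\pi)$ for each $\pi$. Join $(i,\pi)$ and $(j,\pi)$ whenever $\bar\pi(i)=\bar\pi(j)$. The network is a disjoint union of cliques, and

$$f(S)=\sum_j\Pr_\pi\big[\bar\pi(j)\in\bar\pi(S)\big].$$

Thus $f(\{i\})=1+(m-1)/q\le2m^{2/3}$.

For $j\notin S$, the number of $i\in S$ with $\bar\pi(i)=\bar\pi(j)$ is a sum of pairwise independent indicators with mean $\nu=|S|/q$. By the second moment inequality, it is positive with probability at least $\nu/(1+\nu)$. Hence $f(S)\ge m/2$ whenever $|S|\ge q$.

Fix a group-level graph, and let $\beta=\max_{S\neq\emptyset}\sigma(S)/f(S)\ge1$. Then $\chi\le2\beta m^{2/3}$. Theorem 1 with $s=q$ gives a set $T$ with $f(T)\ge m/2$ and

$$\sigma(T)\le61(8\sqrt2+2\beta)m^{2/3}\le1000\beta m^{2/3}.$$

The distortion is at least $\beta f(T)/\sigma(T)\ge m^{1/3}/2000$. ∎

Every nonempty seed set $S$ is optimal for some budgeted instance, under both $f$ and $\sigma$. To see this, give its groups cost one, set the budget to $|S|$, and make all other groups unaffordable. Theorem 2 therefore also applies to predicting the best spread that a budget can buy.

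The bound survives a moderate tuning of the seed infection ratios. Suppose that the model fixes them at values in $[1/a,1]$ for an integer $a$, and let $\theta'$ be the resulting least solution. Then $\theta'\le\theta^S$, and $\min\{1,a\theta'\}$ is a barrier for $S$ by (3). So the distortion changes by a factor of at most $a$.

**Corollary 1.** *Theorems 1 and 2 also hold for the final-size equations, in which $\varphi_j(y)=1-\exp(-\sum_kr_{kj}y_k)$ for an arbitrary nonnegative matrix $(r_{kj})$.*

*Proof.* These maps are monotone, concave and subadditive, so Lemma 1 and Step 1 still hold. In Step 2, put $Q_{jk}=r_{kj}\theta_k(1-\theta_j)/\theta_j$. Concavity gives (5) with the same barrier. At $j\notin S$, the stopping probability is

$$1+\frac{(1-\theta_j)\ln(1-\theta_j)}{\theta_j}\ge\frac{\theta_j}{2}.$$

The expected number of visits to $L$ is thus at most $2/\tau$. Hence (6) holds with single groups as cells. Take $\lfloor |L|/s\rfloor$ disjoint packs of size $s$, and finish as in the second case of Step 5. The proof of Theorem 2 is unchanged. ∎

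## 5 A Nearly Matching Construction

In this section, we first (1) decompose the true spread function, and then (2) realize the decomposition as a group-level graph. Throughout, $D=m^{1/3}$ and $\ell=\log_2m$. We may assume that $m$ exceeds an absolute constant, since the graph without edges handles smaller $m$. All implied constants are absolute.

### 5.1 Decomposing the True Spread

**Theorem 3.** *Let $f$ satisfy (1). Then $\mathbf M$ can be partitioned into a set $V$ and blocks $B$, with numbers $c_i$ for $i\in V$ and integers $w_B$, as follows. Write $c(S)=\sum_{i\in S\cap V}c_i$ and $w(S)=\sum_{B:B\cap S\ne\emptyset}w_B$.*

*(i) Every block satisfies $1\le w_B\le|B|$ and $f(B)\le32Dw_B$.*

*(ii) The $c_i$ take $O(\ell)$ distinct values, all in $[1,D^4]$, and $c(V)\le2m^2$.*

*(iii) Every $S$ satisfies $w(S)+\sqrt{c(S)}\le O(\ell^2)f(S)$.*

*(iv) Every $S\subseteq V$ satisfies $f(S)\le O(D\ell)\sqrt{c(S)}$.*

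*Proof.* Call a group $i$ *heavy* if $f(\{i\})\ge D^2/2$. If there are at least $D^2$ heavy groups, remove them all as one block with $w_B=\lceil D^2\rceil$. This block satisfies (i) and contributes at most $4f(S)$ to $w(S)$. In either case, fewer than $D^2$ heavy groups remain.

**Forming classes.** Repeatedly remove a nonempty set $T$ of remaining groups that maximizes $f(T)^2/|T|$. This ratio lies in $[1,m^2]$. For powers of two $u$ and $t$, let the *class* $C_{u,t}$ be the union of the removed sets with

$$u\le f(T)^2/|T|<2u,\qquad t\le|T|<2t.$$

There are $O(\ell^2)$ nonempty classes. Fix one of them, $C=C_{u,t}$. All of $C$ was still present when its first set was removed, so

$$f(S)\le\sqrt{2u|S|}\qquad(S\subseteq C). \tag{7}$$

For a group $i$ in a removed set $T\subseteq C$, let $A'_i=A_i\setminus\bigcup_{k\in T\setminus\{i\}}A_k$. By the choice of $T$,

$$\mu(A'_i)\ge f(T)\Big(1-\sqrt{1-1/|T|}\Big)\ge\frac{f(T)}{2|T|}\ge K:=\sqrt{\frac{u}{8t}}. \tag{8}$$

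It follows that $Kt\le m$ and $u\le2mf(\{i\})$. The sets $A'_i$ from one $T$ are disjoint, and $C$ consists of at most $m/t$ such $T$. So every point lies in at most $m/t$ of the sets $A'_i$ with $i\in C$.

**Extracting blocks.** Suppose that the part of $C$ not yet placed in blocks contains a nonempty set $X$ with

$$f(X)^2<u|X|/D^2. \tag{9}$$

Put $\lambda=K|X|/(4f(X))$. We prune $X$ by the usual minimum-degree procedure. Start with $B=X$ and $Y=\bigcup_{i\in X}A'_i$, and repeat the following deletions while possible:

- Delete from $Y$ a point that lies in fewer than $\lambda$ of the sets $A'_i$ with $i\in B$.
- Delete from $B$ a group $i$ with $\mu(A'_i\cap Y)<K/2$.

The sum $\sum_{i\in B}\mu(A'_i\cap Y)$ is initially at least $K|X|$. Point deletions reduce it by at most $\lambda f(X)=K|X|/4$, and group deletions by at most $K|X|/2$. The final $B$ and $Y$ are therefore nonempty, and $|B|\ge\lambda$.

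Make $B$ a block, record $Y_B=Y$ and $\lambda_B=\lambda$, and set $w_B=\lceil\lambda Kt/m\rceil$. Then $1\le w_B\le|B|$, and (9) gives

$$w_B\ge\frac{u|X|}{32mf(X)}>\frac{f(X)}{32D}\ge\frac{f(B)}{32D}.$$

This proves (i). Repeat the extraction until no set satisfies (9).

Let $S$ be any seed set, and pick $i_B\in S\cap B$ for each block of $C$ that meets $S$. Since blocks are disjoint, every point $\omega$ satisfies $\sum_{B:\omega\in Y_B}\lambda_B\le m/t$. Summing over the blocks of $C$ that meet $S$, we obtain

$$\frac mt f(S)\ge\sum_B\lambda_B\,\mu(A'_{i_B}\cap Y_B)\ge\frac K2\sum_B\lambda_B.$$

These blocks thus contribute at most $2f(S)+|S|\le3f(S)$ to $w(S)$.

**The remaining groups.** Put the rest of $C$ into $V$, with $c_i=\max\{1,u/D^2\}$. By (1), (7) and the failure of (9), every $S\subseteq C\cap V$ satisfies

$$\sqrt{c(S)}\le f(S)\le D\sqrt{2c(S)}.$$

Summing over the classes gives (iii). Subadditivity and the Cauchy–Schwarz inequality give (iv).

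Finally, $u\le m^2$ gives $c_i\le D^4$, and $u$ takes $O(\ell)$ values. If $i$ is not heavy, then $u\le2mf(\{i\})<mD^2$, so $c_i\le m$. Hence $c(V)\le m^2+D^2\cdot D^4=2m^2$, which proves (ii). ∎

### 5.2 Building the Graph

**Theorem 4.** *For every IC network divided into $m\ge2$ equal groups, there is a group-level graph such that every seed set $S$ satisfies*

$$\sigma(S)\le O(\log^2m)\,f(S),\qquad f(S)\le O(m^{1/3}\log m)\,\sigma(S).$$

*Its distortion is $O(m^{1/3}\log^3m)$.*

*Proof.* Apply Theorem 3. We realize $w$ by one ring in each block, and $\sqrt c$ by one critical core. Let $E$ consist of the groups of $V$ whose value $c_i$ occurs fewer than three times, and let $V'=V\setminus E$. Then $|E|=O(\ell)$, and we may assume $|E|\le m/4$. The groups of $E$ will have no incoming edges, so they have no effect unless they are seeds.

**Step 1: the rings.** In each block $B$, arrange $w_B$ groups in a path with edge weights one, and call its first group the *head*. If $w_B\ge2$, add an edge of weight $1/2$ from the last group to the head. We call these $w_B$ groups the *ring* of $B$. Give every other group of $B$ an edge of weight one to the head. No edge leaves a block.

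Any seed in $B$ raises the whole ring to at least $1/2$. Hence

$$w(S)/2\le\sigma(S)\le|S|+w(S)\qquad(S\subseteq\mathbf M\setminus V). \tag{10}$$

Let $W=\sum_Bw_B$. Call $V'$ *small* if $|V'|<m/4$. In that case, the blocks contain at least $m/2$ groups. Since $|B|\le f(B)\le32Dw_B$, we then have $W\ge D^2/64$.

**Step 2: the core.** If $V'$ is empty, skip Steps 2 and 3. Otherwise, order $V'$ by nonincreasing $c_i$, and let $Z_r$ be its first $r$ groups. Take the least $r\ge3$ for which one of the following holds:

- (a) $c(Z_r)\le32r^2$;
- (b) $V'$ is small and $c(Z_r)\ge D^4$;
- (c) $V'$ is small and $Z_r=V'$.

Such an $r$ exists, because if $V'$ is not small, then $c(V')\le2m^2\le32|V'|^2$. Put $Z=Z_r$ and $z=\sqrt{c(Z)}$.

Minimality of $r$ and $c_i\ge1$ give $r\le2z$. If $V'$ is not small, then (a) gives $z\le6r$. If $V'$ is small, then minimality and $c_i\le D^4$ give $z^2\le3D^4$, and so $z\le128W$. Set $\eta=z/(128W)\le1$ if $V'$ is small, and $\eta=0$ otherwise. In both cases,

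$$r+4\eta W\le3z,\qquad r+\eta W/2\ge z/256. \tag{11}$$

Moreover, every $S\subseteq V'$ satisfies

$$\min\{\sqrt{c(S)},D^2\}\le\min\{\sqrt{c(S)},z\}+3|S|. \tag{12}$$

This is immediate under (b) or (c). Under (a), each group of $V'\setminus Z$ has $c_i\le z^2/r\le6z$. Then $c(S)\le z^2+6z|S|\le(z+3|S|)^2$, which gives (12).

Add the edges

$$p_{kj}=\frac{c_k}{z^2-c_j}\qquad(k\in V',\ j\in Z,\ k\ne j).$$

Also add an edge of weight $\eta c_k/z^2$ from each $k\in Z$ to each head. The three largest values in $V'$ are equal, so $c_k\le z^2/3$ for all $k\in V'$. Consequently, the edges into $j\in Z$ satisfy

$$\frac{c_k}{z^2}\le p_{kj}\le\frac{3c_k}{2z^2}\le\frac12,\qquad\sum_{k\in Z\setminus\{j\}}p_{kj}=1.$$

For $p\le1/2$ and $x\in[0,1]$, concavity gives $\ln(1-px)\ge2p\ln(1-x/2)$. Therefore

$$1-\prod_{k\in Z\setminus\{j\}}(1-p_{kj}x)\le x-x^2/4. \tag{13}$$

**Step 3: the response of the core.** Let $S\subseteq V'$ and $\delta=c(S)/z^2$. For an upper bound, put $x=\min\{1,3\sqrt\delta\}$. Define $y$ to be 1 on $S$, $x$ on $Z\setminus S$, $\min\{1,4\eta x\}$ on the rings, and 0 elsewhere.

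For $j\in Z\setminus S$, inequalities (3) and (13) give $\varphi_j(y)\le\min\{1,x-x^2/4+3\delta/2\}\le x$. The input to a head from $Z$ is at most $\eta\min\{1,x+\delta\}\le2\eta x$. The input from its own ring is also at most $2\eta x$. Every other ring group copies its predecessor. So $y$ is a barrier, and (11) gives

$$\sigma(S)\le|S|+3zx\le|S|+9\sqrt{c(S)}. \tag{14}$$

For a lower bound, let $j$ minimize $\theta^S_j$ over $Z$, and call the minimum $x_0$. If $x_0\le1/2$, then $j\notin S$ and

$$x_0+x_0^2\ge-\ln(1-x_0)\ge\sum_kp_{kj}\theta^S_k\ge x_0+(1-x_0)\delta\ge x_0+\delta/2.$$

Thus $x_0\ge\frac12\min\{1,\sqrt\delta\}$ in all cases. Every ring group has ratio at least $1-e^{-\eta x_0}\ge\eta x_0/2$. By (11), $\sigma(S)\ge\min\{z,\sqrt{c(S)}\}/512$.

Combine this with (12), $\sigma(S)\ge|S|$, Theorem 3(iv) and $f(S)\le D^3$. We obtain

$$f(S)\le O(D\ell)\min\{\sqrt{c(S)},D^2\}\le O(D\ell)\,\sigma(S)\qquad(S\subseteq V'). \tag{15}$$

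**Step 4: the groups of $E$.** Give $e\in E$ an edge of weight $p$ to every group outside $E$, except the ring groups that are not heads. Let $G(p)=\sigma(\{e\})-1$. This does not depend on the edges leaving the other groups of $E$.

We have $G(1)=m-|E|\ge m/2$. We also have $G(2p)\le2G(p)$ for $p\le1/2$. Indeed, by (3), doubling the solution for $p$ and truncating it at one gives a barrier for $2p$.

Next, $G(p)\to0$ as $p\to0$. To see this, assign the value 1 to $e$ and 0 to the rest of $E$. Assign $x=2\sqrt{mp}$ to $Z$, $2(x+mp)$ to the rings, and $p$ to all other groups. Each core group or head receives a total input of at most $mp$ from outside $Z$ and the rings. By (13), this vector is a barrier for small $p$.

Choose the largest $p\in\{1,1/2,1/4,\dots\}$ with $G(p)\le f(\{e\})$. Then $G(p)\ge f(\{e\})/2$, and so

$$f(\{e\})/2\le\sigma(\{e\})\le2f(\{e\}). \tag{16}$$

**Step 5: arbitrary seed sets.** Split $S$ into $S\cap V'$, $S\setminus V$ and the single groups of $S\cap E$. Both $f$ and $\sigma$ are monotone and subadditive. By (10), (14), (16) and Theorem 3(iii),

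$$\sigma(S)\le|S|+9\sqrt{c(S)}+w(S)+2|E|f(S)\le O(\ell^2)f(S).$$

By (10), (15), (16) and Theorem 3(i),

$$f(S)\le O(D\ell)\sigma(S)+32D\,w(S)+2|E|\sigma(S)\le O(D\ell)\sigma(S).$$

This proves the theorem. ∎

The graph of Theorem 4 does not depend on costs or budgets. For any costs and budget, a feasible seed set that maximizes $\sigma$ within a constant factor therefore maximizes the true spread within a factor of $O(m^{1/3}\log^3m)$.

## 6 Conclusion

We have determined, up to a factor of $O(\log^3m)$, how accurately the group-level recursion can represent an independent cascade on $m$ equal, fully seeded groups. With arbitrary weights and the least solution on cyclic graphs, the worst-case optimal distortion lies between $\Omega(m^{1/3})$ and $O(m^{1/3}\log^3m)$. No method of learning the weights can avoid this loss.

Several questions remain open. Our lower bound concerns predicted spreads, and does not by itself show that the selected seeds are poor. It covers normalized weights, but their optimal exponent may be larger. It also does not cover other treatments of cycles, such as running a stochastic cascade on the groups or forbidding influence to return along its own path.
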